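# Adaptive Influence Maximization with Unit Seed Costs Has Asymptotic Approximation Threshold 1/2 under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Charging for each seed makes influence maximization non-monotone. Gotovos, Karbasi, and Krause used this objective, with independent cascades, full-adoption feedback, unit seed costs, and at most $k$ seeds, as a leading application of their $1/e$-approximate adaptive random greedy policy. We determine how far that guarantee can be improved. For any seed costs in $[0,1]$, with every node available as a seed, and for every fixed $\varepsilon>0$, we give a polynomial-time policy whose expected utility is at least $(1/2-\varepsilon)\mathrm{OPT}-C_\varepsilon$, where $C_\varepsilon$ depends only on $\varepsilon$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time policy guarantees $(1/2+\varepsilon)\mathrm{OPT}-n^{1-\varepsilon}$ on $n$-node networks, even with unit costs. We also show that, for every $k\ge2$, the worst-case ratio of adaptive random greedy on this objective is exactly $\frac12(1-(1-2/k)^k)$, which tends to about $0.432$.

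## 1 Introduction

In a viral marketing campaign, a seller gives a product to a few members of a network and hopes that others will buy it. An adaptive seller observes the effect of each gift before choosing the next one. Every gift, however, removes a potential buyer.

As a running example, suppose that a customer $a$ would persuade $b$, and that $b$ has a small chance of persuading others. Both are worth seeding when considered alone. If we seed $a$ first, then $b$ buys the product and we never seed her. If we seed $b$ first, that sale is lost. Thus the order of the seeds matters.

The number of sales is the number of active nodes minus the number of seeds. Gotovos *et al.* [2015] presented this objective as their example of a non-monotone adaptive submodular function with a modular cost term. Their adaptive random greedy policy approximates it within $1/e$ under a cardinality constraint. We know of no better ratio for this problem in the literature.

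We show that the limit is $1/2$. Our guarantees hold for independent cascades with full-adoption feedback and arbitrary seed costs in $[0,1]$. Our hard instances have unit costs.

- Adaptive random greedy has ratio exactly $\frac12(1-(1-2/k)^k)$ for $k\ge2$ (Theorems 1 and 3).
- If every node may be seeded, a new policy attains $1/2-\varepsilon$, up to an additive constant that is independent of the network and the budget (Theorem 2).
- Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no efficient policy attains $1/2+\varepsilon$, even with a much larger additive allowance (Theorem 4).

The hardness result follows from a short reduction: ordering the seeds contains the maximum acyclic subgraph problem. Most of our work goes into showing that this is the only obstacle. Choosing the seeds, reacting to cascades, and respecting the budget in every realization cause no further loss in the ratio.

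The threshold is asymptotic because of the additive constant, which we have not been able to remove for general $k$. The policy of Theorem 2 runs in polynomial time for each fixed $\varepsilon$, but it is not practical.

## 2 Problem Statement and Background

We are given a directed graph $G$ on a set $V$ of $n$ nodes, a probability for each edge, costs $c_v\in[0,1]$, and a budget $1\le k\le n$. In a realization $\phi$, each edge is *live* independently with its probability. Let $R_\phi(S)$ be the set of nodes reachable from $S$ along live edges, including $S$ itself. The objective is
$$f(S,\phi)=|R_\phi(S)|-\sum_{v\in S}c_v .$$
The condition $c_v\le1$ is exactly what keeps $f$ non-negative for every assignment of edge states. The objective of Gotovos *et al.* [2015] is the case $c\equiv1$.

A policy seeds at most $k$ nodes of $V$, one at a time. After each seed it observes the states of all edges leaving active nodes; this is *full-adoption feedback*. We write $f_{\rm avg}(\pi)$ for the expected utility of a policy $\pi$, and $\mathrm{OPT}$ for the largest such value. A polynomial-time policy receives the instance explicitly, with rational data, and may toss coins of rational bias.

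Seeding an active node reveals nothing and cannot increase $f$, so we assume that policies do not do this. Given a history with active set $A$, no live edge leaves $A$, and the edges within $V\setminus A$ retain their original distribution. The future is therefore described by the residual instance $G-A$.

The *gain* of seeding $u\notin A$ is the number of newly active nodes minus $c_u$. Gains are non-negative and add up to the final utility. We write $g_A(u)$ for the expected gain, and $A\oplus u$ for the random active set after seeding $u$.

### 2.1 Residual Values and Prices

For any $A\subseteq V$ and any price $\lambda\ge0$, define
$$L(A,\lambda):=\max_\pi\ \mathbb E\big[\text{utility of }\pi-\lambda\cdot(\text{number of seeds of }\pi)\big],$$
where $\pi$ ranges over policies for $G-A$ with at most $k$ seeds. Here $k$ is always the original budget. Let $\mathrm{OPT}(A):=L(A,0)$.

**Lemma 1.**

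(a) *The function $L(A,\cdot)$ is non-negative, non-increasing, convex, and $k$-Lipschitz.*

(b) *If $A\subseteq B$, then $L(B,\lambda)\le L(A,\lambda)$, and $g_B\le g_A$ on $V\setminus B$.*

(c) *The value $L(A,\lambda)$ is attained by a deterministic policy that seeds only nodes $u$ with $g_A(u)\ge\lambda$.*

All proofs are in Appendix A.

## 3 Adaptive Random Threshold

We first ask how much a single seed can reduce the residual value.

**Lemma 2.** *Let $\pi$ be the policy of Lemma 1(c) for $(A,\lambda)$, and let $U$ be its expected utility in $G-A$. Let $x_u$ be the probability that $\pi$ seeds $u$, and $t_u$ the probability that it activates $u$ without seeding it. Then*
$$\sum_u t_u\le U\le\sum_u x_u\,g_A(u),\tag{1}$$
*and, for every $u\notin A$,*
$$\mathbb E\,L(A\oplus u,\lambda)\ge L(A,\lambda)-g_A(u)-t_u+\lambda x_u .\tag{2}$$

The term $g_A(u)$ accounts for value that we collect ourselves. The term $t_u$ is the lost sale of the running example. The term $\lambda x_u$ is a refund, because $\pi$ no longer has to seed $u$. Even without the refund, the lemma sharpens the analysis of adaptive random greedy, $\pi^{\rm rg}$. This policy makes $k$ draws, each uniform among the $k$ elements of largest expected marginal gain, with zero-gain dummy elements available.

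**Theorem 1.** *For all costs in $[0,1]$ and all $k\ge2$,*
$$f_{\rm avg}(\pi^{\rm rg})\ge\tfrac12\big(1-(1-2/k)^k\big)\,\mathrm{OPT}\ge\tfrac12(1-e^{-2})\,\mathrm{OPT}.$$

To use the refund, we draw from *all* nodes whose gain reaches a threshold, however many there are.

**Lemma 3.** *Let $\lambda\le\lambda'$ and $\lambda'\ge0$. Let $H\subseteq V\setminus A$ be non-empty, with $\{g_A\ge\lambda'\}\subseteq H\subseteq\{g_A\ge\lambda\}$. If $u$ is uniform in $H$, then*
$$\mathbb E\big[2g_A(u)+L(A\oplus u,\lambda')\big]\ge L(A,\lambda')+\lambda .$$

Suppose that we ignore the budget and repeat this step with $\lambda=\lambda'$ until no node qualifies. The final residual value is zero by Lemma 1(c), so the resulting seed set $S$ satisfies
$$2\,\mathbb E f(S,\Phi)\ge L(\varnothing,\lambda)+\lambda\,\mathbb E|S|\ge\mathrm{OPT}+\lambda(\mathbb E|S|-k).$$
For $k=n$, taking $\lambda=0$ gives ratio $1/2$ with no additive loss. For general $k$, we get $1/2$ if $\mathbb E|S|=k$. However, $|S|$ need not be concentrated, so a hard budget forces us to revise the threshold along the way.

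Algorithm 1 does this in a bounded number of phases. Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and set
$$\kappa=2/\varepsilon,\quad \delta=\kappa^{-19},\quad M=\kappa^{20},\quad N=\varepsilon^{-2},$$
$$r=\lceil\varepsilon k\rceil,\quad q=\lceil\delta k\rceil,\quad h=\lceil\varepsilon^4k/4\rceil .$$
Before each selection, the algorithm computes estimates $\hat g(u)$ for the inactive nodes. We call them *accurate* if $g_A\le\hat g\le g_A+1/n$, where $A$ is the current active set.

---

**Algorithm 1** Adaptive random threshold

*Stage 1*

1. Set $b\leftarrow k$.
2. While $b>0$ and some $\hat g(u)\ge1/\varepsilon+1$, seed a maximizer of $\hat g$ and decrement $b$.

*Stage 2*

3. **Choose** $s\in\{0,\dots,n\}$. If $s<\kappa^{20}$ or $b\le r$, terminate.
4. Set $b\leftarrow b-r$ and $\theta\leftarrow\varepsilon s/k$.
5. While $b>0$ and fewer than $M$ phases have been run, **choose** $j\in\{0,\dots,N\}$ and run a phase, which repeats the following steps.
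   - Let $H=\{u:\hat g(u)\ge j\theta\}$.
   - Draw uniformly from $H$ together with $\max\{0,h-|H|\}$ dummies.
   - Seed the drawn element unless it is a dummy. In either case, decrement $b$.
   - End the phase if $b=0$, if it has made $q$ draws, or if its total gain is at least $\delta s$.

*Stage 3*

6. Repeat $r$ times: seed a uniform element of $\{u:\hat g(u)\ge N\theta\}$, terminating if this set is empty.

---

The algorithm never uses more than $k$ seeds. We call a rule for making the choices in lines 3 and 5 a *guide*.

**Theoretical analysis.** We first analyze an ideal guide that knows the function $L$, and then replace it with an efficient one. Let $Y^{(1)},Y^{(2)},Y^{(3)}$ be the gains of the three stages. Let $A_0$ and $b_0$ be the active set and the remaining budget after Stage 1.

Stage 1 removes the nodes of large influence. For these nodes a lost sale is negligible.

**Lemma 4.** *With accurate estimates,*
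$$(2+\varepsilon)\,\mathbb EY^{(1)}+\mathbb E\big[\tfrac{b_0}{k}\mathrm{OPT}(A_0)\big]\ge\mathrm{OPT}-1 .$$

Once all expected gains are bounded, individual nodes have little effect on $L$, and large cascades are rare.

**Lemma 5.** *Suppose that $g_A\le\kappa-2$ on $V\setminus A$.*

(a) *For every $\lambda\ge0$, there are numbers $\omega_u\in[0,\kappa]$ with $\sum_u\omega_u\le\kappa\,\mathrm{OPT}(A)$ such that, for all $B\supseteq A$,*
$$L(A,\lambda)-L(B,\lambda)\le\sum_{u\in B\setminus A}\omega_u .$$

(b) *The gain $Y$ of seeding $u\notin A$ satisfies $\mathbb EY^2\le2\kappa^2g_A(u)$.*

The ideal guide minimizes a smoothed, strongly convex version of $L(A,\lambda)+\lambda b$ over the price $\lambda$. Lemma 3 pays for the expected decrease of this function at the chosen price. Moving to the new minimizer after a phase costs only a quadratic term, which Lemma 5 controls.

**Lemma 6.** *There is a guide such that, with accurate estimates and conditionally on the outcome of Stage 1,*
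$$2\,\mathbb E\big[Y^{(2)}+Y^{(3)}\big]\ge\tfrac{b_0}{k}\mathrm{OPT}(A_0)-7\varepsilon\lceil\mathrm{OPT}(A_0)\rceil-\kappa^{20}.$$

A guide makes at most $M+1$ decisions. We can therefore compete with the best guide by simulation, without computing $L$.

**Theorem 2.** *Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. There is a randomized polynomial-time policy $\pi$ that, on every instance of Section 2, uses at most $k$ seeds and satisfies*
$$f_{\rm avg}(\pi)\ge\big(\tfrac12-4\varepsilon\big)\mathrm{OPT}-(2/\varepsilon)^{20}.$$

## 4 Examples of Hard Instances

### 4.1 Instances for Adaptive Random Greedy

Disjoint copies of the running example show that Theorem 1 is tight. Their optimum grows with $k$, so an additive constant does not close the gap between random greedy and Theorem 2.

**Theorem 3.** *For every $k\ge2$ and $\eta>0$, there is a unit-cost instance with $\mathrm{OPT}\ge\lfloor k/2\rfloor$ and*
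$$f_{\rm avg}(\pi^{\rm rg})\le\Big(\tfrac12\big(1-(1-2/k)^k\big)+\eta\Big)\mathrm{OPT}.$$

### 4.2 Instances for All Efficient Policies

When edge probabilities are small, a live edge typically produces a sale exactly if its tail is seeded before its head. The policy must therefore find an order in which most edges point forward. We use the following result.

**Theorem** ([Guruswami *et al.*, 2011]). *Assume the Unique Games Conjecture, and fix $\gamma>0$. Given a directed graph with non-negative edge weights summing to one, let $W$ be the maximum total weight of forward edges over all orderings of its nodes. It is NP-hard to distinguish $W\ge1-\gamma$ from $W\le\frac12+\gamma$.*

**Theorem 4.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$, no randomized polynomial-time policy $\pi$ satisfies*
$$f_{\rm avg}(\pi)\ge\big(\tfrac12+\varepsilon\big)\mathrm{OPT}-n^{1-\varepsilon}$$
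*on all unit-cost instances.*

## 5 Related Work

Kempe *et al.* [2003] formulated influence maximization, and Golovin and Krause [2011] proved the $1-1/e$ guarantee for its adaptive version without costs. Gotovos *et al.* [2015] extended the random greedy algorithm of Buchbinder *et al.* [2014] to adaptive problems. Tang [2021] removed their pointwise submodularity assumption while retaining the ratio $1/e$.

Influence minus seed cost is also studied as *profit maximization* [Tang *et al.*, 2018]. Huang *et al.* [2020] give a $1/3$ guarantee for an adaptive version with a prescribed candidate set and no cardinality constraint. Under a cardinality constraint, Tang and Yuan [2021] obtain $1-1/e$ times the revenue of an optimal policy, minus its full cost. For our problem, this yields $(1-1/e)\mathrm{OPT}-k/e$. That bound is stronger than ours when $\mathrm{OPT}$ is a large multiple of $k$, but it is vacuous when $\mathrm{OPT}\le k/2$. The constant $(1-e^{-2})/2$ also arises, from a similar recurrence, for symmetric submodular functions [Feldman, 2017; Wan *et al.*, 2024].

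Several of our tools are borrowed. Lemma 3 extends the folklore fact that a random order makes half of the edges point forward. Pricing the budget is Lagrangian relaxation, and our use of strong convexity follows the stability analysis of regularized online learning [Shalev-Shwartz, 2012]. Stage 1 resembles the depletion step that de Azevedo and Hennebelle [2026] use to bound adaptivity gaps. Lemma 5(b) is the tree-graph argument of Aizenman and Newman [1984]. The efficient guide uses the sparse sampling method of Kearns *et al.* [2002].

The Unique Games Conjecture is due to Khot [2002]. A proof has been announced [OpenAI, 2026]; we keep the conjecture as an explicit hypothesis.

## 6 Conclusion

For adaptive influence maximization with seed costs in $[0,1]$, the ratio $1/e$ can be raised to $1/2-\varepsilon$, up to an additive constant. Under the stated complexity assumptions it cannot be raised beyond $1/2$, and adaptive random greedy stops at about $0.432$. It remains open whether the additive constant can be removed for all budgets, and whether a practical policy attains the threshold.

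## References

[Aizenman and Newman, 1984] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *Journal of Statistical Physics*, 1984.

[Buchbinder *et al.*, 2014] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

[de Azevedo and Hennebelle, 2026] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

[Feldman, 2017] M. Feldman. Maximizing symmetric submodular functions. *ACM Transactions on Algorithms*, 2017.

[Golovin and Krause, 2011] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[Gotovos *et al.*, 2015] A. Gotovos, A. Karbasi, and A. Krause. Non-monotone adaptive submodular maximization. In *IJCAI*, 2015.

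[Guruswami *et al.*, 2011] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 2011.

[Huang *et al.*, 2020] K. Huang, J. Tang, X. Xiao, A. Sun, and A. Lim. Efficient approximation algorithms for adaptive target profit maximization. In *ICDE*, 2020.

[Kearns *et al.*, 2002] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[Kempe *et al.*, 2003] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[Khot, 2002] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[OpenAI, 2026] OpenAI. The Unique Games Theorem. Preprint, September 2026.

[Shalev-Shwartz, 2012] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

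[Tang, 2021] S. Tang. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. *Theoretical Computer Science*, 2021.

[Tang and Yuan, 2021] S. Tang and J. Yuan. Adaptive regularized submodular maximization. arXiv:2103.00384, 2021.

[Tang *et al.*, 2018] J. Tang, X. Tang, and J. Yuan. Profit maximization for viral marketing in online social networks: Algorithms and analysis. *IEEE TKDE*, 2018.

[van den Berg and Kesten, 1985] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 1985.

[Wan *et al.*, 2024] Z. Wan, J. Zhang, X. Sun, and Z. Zhang. Efficient deterministic algorithms for maximizing symmetric submodular functions. arXiv:2406.14278, 2024.

## A Proofs

Every process below has a bounded number of steps, so inequalities for conditional expectations can be summed up to its stopping time.

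### Proof of Lemma 1

(a) The function is a maximum of affine functions with slopes in $[-k,0]$, one of which is identically zero.

(b) Every path in $G-B$ is a path in $G-A$, so $g_B\le g_A$. Now take a policy $\pi$ for $G-B$ and execute it in $G-A$, showing it only the edges within $V\setminus B$. If it requests a node that is already active in our run, skip that seed. Every node active in the run of $\pi$ is active in ours, so we can supply all its feedback. Our seeds are a subset of its seeds. Hence our utility is no smaller and our number of seeds is no larger.

(c) Let $L^{(i)}$ denote the value with at most $i$ seeds. The argument for (b) applies to each $L^{(i)}$, and
$$L^{(i)}(B,\lambda)=\max\Big\{0,\ \max_{u\notin B}\big(g_B(u)-\lambda+\mathbb EL^{(i-1)}(B\oplus u,\lambda)\big)\Big\}.$$
If $g_B(u)<\lambda$, the term for $u$ is less than $L^{(i-1)}(B,\lambda)\le L^{(i)}(B,\lambda)$. Thus the policy obtained by backward induction seeds $u$ at a state $B\supseteq A$ only if $g_A(u)\ge g_B(u)\ge\lambda$. ∎

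### Proof of Lemma 2

Working in $G-A$, we may take $A=\varnothing$. Let $S$ be the seed set of $\pi$, and let $T$ be the set of its other active nodes. Its utility is $\sum_v\nu_v$, where $\nu_v=1$ on $T$, $\nu_v=1-c_v$ on $S$, and $\nu_v=0$ elsewhere. This sum is at least $|T|$. Whenever $\pi$ seeds $u$, the conditional expected gain is at most $g_A(u)$, by Lemma 1(b). These two facts give (1).

For (2), let $B=R_\Phi(\{u\})$ in the same realization. Condition on $B$ and on the states of all edges with an endpoint in $B$. The edges of $G-B$ retain their distribution.

Define a policy for $G-B$ by running $\pi$ with the conditioned states and carrying out only its seeds outside $B$. No live edge leaves $B$. Hence the omitted seeds reveal only conditioned edges, and any live path ending outside $B$ avoids $B$. The new policy therefore has seed set $S\setminus B$ and utility $\sum_{v\notin B}\nu_v$. Moreover,
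$$\sum_{v\in B}\nu_v\le|B|-c_u+\mathbf 1[u\in T],\qquad |S\setminus B|\le|S|-\mathbf 1[u\in S].$$
Since $\mathbb E|B|-c_u=g_A(u)$, taking expectations gives (2). ∎

### Proof of Theorem 1

Consider a draw at active set $A$. Put $I=\mathrm{OPT}(A)$, and let $\bar g$ be the mean of the $k$ largest marginal gains. Because of the dummies, no element with negative marginal gain is drawn. A dummy, or an active node of cost zero, has no effect.

Apply Lemma 2 with $\lambda=0$. Since $x_u\in[0,1]$ and $\sum_u x_u\le k$, inequality (1) gives $\bar g\ge I/k$ and $\sum_u t_u\le I$. Averaging (2), the next active set $A'$ satisfies
$$\mathbb E\,\mathrm{OPT}(A')\ge I-\bar g-I/k .$$

Let $\alpha_i=\frac12(1-(1-2/k)^i)\in[0,\frac12]$. We claim that $i$ further draws gain at least $\alpha_iI$ in expectation. This is trivial for $i=0$. By induction, their expected gain is at least
$$\bar g+\alpha_{i-1}\big(I-\bar g-I/k\big)\ge\Big(\alpha_{i-1}+\frac{1-2\alpha_{i-1}}k\Big)I=\alpha_iI .$$
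Take $i=k$ and $A=\varnothing$. ∎

### Proof of Lemma 3

Apply Lemma 2 at price $\lambda'$. By Lemma 1(c), $x_u=0$ outside $H$. Using (2) and then (1),
$$\begin{aligned}
\sum_{u\in H}\big(2g_A(u)+\mathbb EL(A\oplus u,\lambda')-L(A,\lambda')\big)
&\ge\sum_{u\in H}\big(g_A(u)-t_u+\lambda'x_u\big)\\
&\ge\sum_{u\in H}\big((1-x_u)g_A(u)+x_u\lambda'\big)\\
&\ge\lambda|H| .
\end{aligned}$$
Divide by $|H|$. ∎

### Proof of Lemma 4

A node $u$ seeded at state $A$ in Stage 1 has $g_A(u)\ge1/\varepsilon$, so $t_u\le1\le\varepsilon g_A(u)$. Summing (2) with $\lambda=0$ gives
$$\mathbb E\,\mathrm{OPT}(A_0)\ge\mathrm{OPT}-(1+\varepsilon)\,\mathbb EY^{(1)} .$$
For each such seed, Lemma 1(b) and (1) also give
$$\mathrm{OPT}(A_0)/k\le\mathrm{OPT}(A)/k\le\max_v g_A(v)\le g_A(u)+1/n .$$
Summing over the $k-b_0$ seeds yields $\mathbb E[(1-b_0/k)\mathrm{OPT}(A_0)]\le\mathbb EY^{(1)}+1$. Subtract this from the first inequality. ∎

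### Proof of Lemma 5

Again take $A=\varnothing$. Note that $\mathbb E|R_\Phi(\{u\})|\le\kappa-1$ for every $u$.

(a) Let $\pi$ attain $L(A,\lambda)$, and use the notation from the proof of Lemma 2. Expose each cascade of $\pi$ by breadth-first search. This produces a forest on $S\cup T$ with roots $S$. Let $\omega_u$ be the expected sum of $\nu_v$ over the subtree of $u$, counting zero if $u$ stays inactive.

If $u$ is a root, this sum is its gain, whose conditional expectation is at most $\kappa-2$. Suppose instead that $u$ is reached as a non-root. At that moment, no edge leaving $u$ or an unreached node has been examined, and all descendants of $u$ will be reached through such edges. The conditional expected size of its subtree is therefore at most $\kappa-1$. Hence $\omega_u\le\kappa$, and by (1),
$$\sum_u\omega_u\le U+(\kappa-1)\sum_ut_u\le\kappa\,\mathrm{OPT}(A).$$

Given $B$, we construct a policy for $G-B$ that simulates $\pi$ and its searches. Call a node of the simulated forest *clean* if its tree path from the root, including both ends, avoids $B$. We actually seed each clean root, unless it is already active. When the search examines an edge from a clean node to $V\setminus B$, we supply its actual state. For every other edge, we supply a fresh private sample.

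By induction, each clean node is actually active when it is examined, so the required states have been observed. Each edge is read at most once, and its source is determined by the earlier simulated data. The simulated run therefore has the correct distribution.

Our utility is at least the sum of $\nu_v$ over clean nodes, and we use at most $|S|$ seeds. Every other node of the forest lies in the subtree of a node of $B$. Taking expectations proves (a).

(b) Let $X=|R_\Phi(\{u\})|-1$, and let $\tau(v,w)$ be the probability that $v$ reaches $w$. Suppose that $u$ reaches both $v$ and $w$. Take a simple live path to each, and let $y$ be the last node of the second path that lies on the first. Then there are edge-disjoint live paths from $u$ to $y$, from $y$ to $v$, and from $y$ to $w$.

For independent edges, the probability that several increasing events have disjoint witnesses is at most the product of their probabilities [van den Berg and Kesten, 1985]. Separating the term $y=u$, we obtain
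$$\mathbb EX^2\le\sum_{v,w\ne u}\sum_y\tau(u,y)\tau(y,v)\tau(y,w)\le(\mathbb EX)^2+(\kappa-1)^2\,\mathbb EX\le\kappa^2\,\mathbb EX .$$
Finally, $Y=X+1-c_u$, so $Y^2\le2X^2+2(1-c_u)$. ∎

### Proof of Lemma 6

Condition on Stage 1. The guide chooses $s=\lceil\mathrm{OPT}(A_0)\rceil$. If $s<\kappa^{20}$ or $b_0=0$, the claimed lower bound is non-positive and there is nothing to prove.

Otherwise, Stage 1 ended with all expected gains at most $1/\varepsilon+1\le\kappa-2$, so Lemma 5 applies from now on. By (1), $s\le\kappa k$. Consequently,
$$k\ge1/\delta,\qquad \delta s\ge1,\qquad q\le2\delta k,\qquad r\le2\varepsilon k .$$
If $b_0\le r$, the claimed bound is again non-positive, so assume $b_0>r$. Stage 2 is a policy for $G-A_0$ with at most $k$ seeds, and hence
$$\mathbb EY^{(2)}\le s.\tag{3}$$

**The potential.** For $A\supseteq A_0$, put $L_i(A)=L(A,i\theta)\in[0,s]$. Let $\ell_A$ be the piecewise linear interpolation of $i\mapsto L_i(A)$ on $[0,\infty)$. It is convex and non-increasing. With $\xi=\varepsilon^5s$, define
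$$F(A,b,x)=\int_x^{x+1}\ell_A(y)\,dy+\theta bx+\frac\xi2x^2,\qquad P(A,b)=\min_{0\le x\le N}F(A,b,x).$$
At the start of each phase, the guide finds the minimizer $x$ and chooses $j=\lfloor x\rfloor$.

**One phase.** Condition on the start $(A,b)$ of a phase. Suppose that it makes $m$ draws, of which $z$ are dummies, gains $Y$, and ends at active set $A'$. Let
$$D_i=L_i(A)-L_i(A')\ge0,\qquad D=\max_{0\le i\le N+2}D_i .$$

A draw that is not a dummy is uniform in $H$, and a dummy leaves the active set unchanged. For $i\ge j$, Lemma 3 with $\lambda'=i\theta$ and $\lambda=j\theta-1/n$ therefore gives
$$\mathbb ED_i\le\mathbb E\big[2Y-j\theta(m-z)+m/n\big].\tag{4}$$

Consider the decrease
$$d(y)=F(A,b,y)-F(A',b-m,y)=\int_y^{y+1}(\ell_A-\ell_{A'})+\theta my .$$
At $y=x$, the integral is a convex combination of $D_j,D_{j+1},D_{j+2}$, with coefficients depending only on $x$. Since $x-j\le1$, inequality (4) implies
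$$\mathbb E\,d(x)\le\mathbb E\big[2Y+\theta m+j\theta z+m/n\big].\tag{5}$$

On $[0,N+1]$ we have $0\le\ell_A-\ell_{A'}\le D$, so $d$ is $(D+\theta m)$-Lipschitz on $[0,N]$. Strong convexity gives $F(A,b,y)\ge P(A,b)+\xi(y-x)^2/2$ on this interval. Minimizing over $y$, we obtain
$$P(A',b-m)\ge P(A,b)-d(x)-\frac{(D+\theta m)^2}{2\xi}.\tag{6}$$

**Dummy draws.** We claim that
$$j\theta z\le D^2/\xi .\tag{7}$$
We may assume $j,z\ge1$. Then $x\ge1$, and the derivative of $F(A,b,\cdot)$ at its minimizer $x$ is non-positive. Hence
$$L_j(A)-L_{j+2}(A)\ge\ell_A(x)-\ell_A(x+1)\ge\theta b+\xi x\ge\xi .$$

Let $B$ be the active set at a dummy draw. At that moment, $|H|<\varepsilon^4k/4$. The policy of Lemma 1(c) for $(B,j\theta)$ seeds only nodes of $H$. Evaluating it at price $(j+2)\theta$ gives
$$L_j(B)-L_{j+2}(B)\le2\theta|H|\le\xi/2 .$$
By Lemma 1(b), $L_j(B)\ge L_j(A)-D$ and $L_{j+2}(B)\le L_{j+2}(A)$. It follows that $D\ge\xi/2$, and therefore
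$$j\theta z\le N\theta q\le2\delta s/\varepsilon\le\xi/4\le D^2/\xi .$$

Combining (5)–(7), each phase satisfies
$$\mathbb E\big[2Y+P(A',b-m)\big]\ge P(A,b)-\mathbb E\Big[\theta m+\frac mn+\frac{\theta^2m^2+2D^2}\xi\Big].\tag{8}$$

**The total error.** Fix $i$, and apply Lemma 5(a) to $(A,i\theta)$ at the start of a phase. The phase activates at most $Y$ non-seeds. Thus $D_i\le\kappa Y+\Omega$, where $\Omega$ is the sum of $\omega_u$ over its seeds.

Each draw selects any given node with probability at most $1/h$. It therefore adds to $\Omega$ an amount in $[0,\kappa]$ with conditional mean at most $\mu=\kappa s/h$. Since $q\mu\le\delta\kappa^5s/2$ and $\delta s\ge1$,
$$\mathbb E\Omega^2\le q\kappa\mu+q^2\mu^2\le\delta^2s^2\big(\kappa^6/2+\kappa^{10}/4\big).$$

Before its last draw, a phase has gained less than $\delta s$. Thus $Y^2$ is at most $2\delta^2s^2$ plus twice the sum of the squared gains of its draws. There are at most $M=\kappa/\delta$ phases. With sums now taken over phases, Lemma 5(b) and (3) give
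$$\mathbb E\sum Y^2\le2\kappa\delta s^2+4\kappa^2s\le\delta s^2(2\kappa+4\kappa^2).$$
Since $\kappa\ge20$,
$$\mathbb E\sum D_i^2\le\delta s^2\big(4\kappa^3+8\kappa^4+\kappa^7+\kappa^{11}/2\big)\le\delta\kappa^{11}s^2 .$$
There are $N+3\le\kappa^2$ indices $i$, so
$$\frac2\xi\,\mathbb E\sum D^2\le\frac{2\kappa^{-6}s^2}{\varepsilon^5s}=\frac{\varepsilon s}{32}.$$

The other terms in (8) satisfy
$$\sum\theta m\le\varepsilon s,\qquad\sum\frac mn\le1,\qquad\sum\frac{\theta^2m^2}\xi\le\frac{\theta^2qk}\xi\le\frac{2\delta s}{\varepsilon^3}\le\frac{\varepsilon s}2 .$$
Let $(A_1,b_1)$ be the state after Stage 2. Summing (8) gives
$$\mathbb E\big[2Y^{(2)}+P(A_1,b_1)\big]\ge P(A_0,b_0-r)-2\varepsilon s-1.\tag{9}$$

**The initial potential.** By convexity, $\ell_A(y)\ge L(A,y\theta)$. For $0\le b\le k$, Lemma 1(a) and $\theta k=\varepsilon s$ give
$$F(A_0,b,x)\ge\max\{0,\mathrm{OPT}(A_0)-x\theta k\}-\varepsilon s+x\theta b\ge\tfrac bk\mathrm{OPT}(A_0)-\varepsilon s .$$
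Since $r\le2\varepsilon k$,
$$P(A_0,b_0-r)\ge\tfrac{b_0}k\mathrm{OPT}(A_0)-3\varepsilon s.\tag{10}$$

**The final potential.** If $b_1=0$, then
$$P(A_1,0)\le F(A_1,0,N)\le L_N(A_1)+\varepsilon s/2 .$$
If $b_1>0$, all $M$ phases were run. At most $1/\delta$ of them made $q$ draws, and each of the others gained at least $\delta s$. Hence $Y^{(2)}\ge(\kappa-1)s\ge s/\varepsilon$. By (3), this case has probability at most $\varepsilon$. In this case we use $P(A_1,b_1)\le F(A_1,b_1,0)\le s$. Altogether,
$$\mathbb EP(A_1,b_1)\le\mathbb EL_N(A_1)+\tfrac32\varepsilon s.\tag{11}$$

**Stage 3.** Suppose that this stage uses $m$ seeds and ends at $A_2$. Lemma 3 gives
$$\mathbb E\big[2Y^{(3)}+L_N(A_2)-N\theta m\big]\ge\mathbb EL_N(A_1)-1 .$$
If it ends because no node qualifies, then $L_N(A_2)=0$ by Lemma 1(c). Otherwise $m=r$, and $N\theta m\ge s\ge L_N(A_2)$. In both cases $L_N(A_2)\le N\theta m$, so
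$$2\,\mathbb EY^{(3)}\ge\mathbb EL_N(A_1)-1.\tag{12}$$

Inequalities (9)–(12) yield
$$2\,\mathbb E\big[Y^{(2)}+Y^{(3)}\big]\ge\tfrac{b_0}k\mathrm{OPT}(A_0)-\tfrac{13}2\varepsilon s-2,$$
which proves the lemma. ∎

### Proof of Theorem 2

With accurate estimates and the ideal guide, Lemmas 4 and 6, together with $\lceil\mathrm{OPT}(A_0)\rceil\le\mathrm{OPT}+1$, give
$$(2+\varepsilon)f_{\rm avg}\ge(1-7\varepsilon)\mathrm{OPT}-\kappa^{20}-2 .$$
Thus $f_{\rm avg}\ge(\frac12-4\varepsilon)\mathrm{OPT}-\kappa^{20}/2-1$. It suffices to implement the estimates and the guide with an additive loss of at most one each.

**Estimates.** Let $\hat g(u)$ be $1/(2n)$ plus the mean gain over $O(n^4\log(2n))$ simulated cascades. By Hoeffding's inequality, each estimate can be made accurate with probability at least $1-1/(3n^3)$. A run uses at most $(k+2)n\le3n^2$ estimates.

Couple it with a run in which every inaccurate estimate is replaced by the true expected gain. The analysis above applies to the latter run, and the two agree with probability at least $1-1/n$. Utilities lie in $[0,n]$, so the loss is at most one.

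**The guide.** With these estimates, Algorithm 1 defines a Markov decision process whose decisions are the choices in lines 3 and 5. Its state consists of the algorithm's variables, the active set, and the utility collected so far. Its terminal reward is the final utility. It has at most $M+1$ decisions, each with at most $a=n+N+1$ options, and each transition can be simulated in polynomial time. Its optimal value is at least the value of the ideal guide.

Estimate optimal values recursively. At a terminal state, return the utility. At any other state, evaluate each option by averaging recursive estimates over $K$ independent successors, and return the largest average.

Let $e_i$ be the maximum, over states with at most $i$ decisions remaining, of the expected largest absolute error among the option values. Put $e_0=0$. Since all values lie in $[0,n]$,
$$e_i\le a\big(e_{i-1}+n/\sqrt K\big),\qquad\text{so}\qquad e_i\le i\,a^in/\sqrt K .$$
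At each actual decision, run this procedure afresh and choose the option with the largest estimate. Each decision loses at most $2e_{M+1}$ in expectation. The total loss is at most one for $K=4(M+1)^4a^{2M+2}n^2$. Each decision needs $O((aK)^{M+1})$ simulated transitions, which is polynomial for fixed $\varepsilon$. ∎

### Proof of Theorem 3

We may assume $\eta\le1$. Take $\lfloor k/2\rfloor$ disjoint copies of the following graph. An edge $a\to b$ has probability one, and $b$ has an edge of probability $\eta/k$ to each of $k$ sinks. Seeding every copy of $a$ shows that $\mathrm{OPT}\ge\lfloor k/2\rfloor$.

At most $k$ nodes have positive expected gain, so each of them is drawn by $\pi^{\rm rg}$ with probability exactly $1/k$. Consider a copy in which neither $a$ nor $b$ has been seeded. Both have positive expected gain, since fewer than $k$ sinks have been seeded before any draw. Hence the probability that $a$ is seeded, and is seeded before $b$, equals $\frac12(1-(1-2/k)^k)$.

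Only in that event does $b$ contribute to the utility. The node $a$ never contributes, and the sinks contribute at most $\eta$ in expectation. Summing over the copies proves the theorem. ∎

### Proof of Theorem 4

Decreasing $\varepsilon$ weakens the guarantee, so we may assume that $\varepsilon\le1/2$ is rational. Let $\gamma=\varepsilon/10$. Take an ordering instance with $n_0$ nodes, edge weights $w_e$, and optimum $W$. Give edge $e$ probability $\gamma w_e$, and give every node unit cost. Let $Z$ be the optimal adaptive utility with budget $n_0$. We claim that
$$\gamma(1-\gamma)W\le Z\le\gamma W+\gamma^2.\tag{13}$$

For the lower bound, seed the nodes in an optimal order, skipping active nodes. Edge $e$ is the only live edge with probability at least $\gamma w_e(1-\gamma)$. If this happens and $e$ points forward, the utility is one.

For the upper bound, fix an optimal deterministic policy. List its seeds in the realization with no live edges, and append the remaining nodes to obtain an ordering. Suppose that $(u,v)$ is the only live edge. The utility is at most one, and it equals one only if $u$ is seeded and $v$ is not. Until $u$ is seeded, the feedback is the same as with no live edges. Thus $u$ precedes $v$ in the ordering. Realizations with exactly one live edge therefore contribute at most $\gamma W$.

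In any realization, the utility is at most the number $X$ of live edges. Realizations with $X\ge2$ contribute at most $\mathbb E[X(X-1)]\le\gamma^2$. This proves (13).

Now take $\rho=\lceil n_0/\gamma^2\rceil^{\lceil1/\varepsilon\rceil}$ disjoint copies, and set $k=n=\rho n_0$. The instance has polynomial size. The restriction of any policy to one copy is a randomized policy for that copy, so $\mathrm{OPT}=\rho Z$. Also, $n^{1-\varepsilon}/\rho\le\gamma^2$.

Suppose that $\pi$ has the stated guarantee. If $W\ge1-\gamma$, then
$$f_{\rm avg}(\pi)/\rho\ge\big(\tfrac12+\varepsilon\big)\gamma(1-\gamma)^2-\gamma^2\ge\gamma/2+7\gamma^2 .$$
If $W\le\frac12+\gamma$, then
$$f_{\rm avg}(\pi)/\rho\le Z\le\gamma/2+2\gamma^2 .$$
The utility divided by $\rho$ lies in $[0,n_0]$. Hence $O(n_0^2/\gamma^4)$ simulated runs of $\pi$ distinguish the two cases with probability at least $2/3$. By the theorem of Guruswami *et al.* [2011], this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
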